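# ORDER-OPTIMAL OPPORTUNITY COST GUARANTEES WITH COMMON RANDOM NUMBERS: NORMAL OUTPUT WITH ARBITRARY BOUNDS ON PAIRWISE VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection procedures that use common random numbers usually set their sample sizes from the variances of differences between systems. Suppose that the output of $k$ systems is jointly normal and that an arbitrary table of upper bounds on these variances is given. This paper determines, within universal constant factors, the minimax number of runs needed to keep the expected opportunity cost at or below $\Delta$ for all means. The answer is $k+H/\Delta^2$, where $H$ is the least cost of an electrical network on the systems whose effective resistances are all at most one. No logarithm of $k$ appears. The same procedure also attains the optimal order for a probability of good selection guarantee. The lower bound covers all sequential procedures, in the worst case over the covariance matrices allowed by the table. When the variances are unknown, a first stage of $O(k\log k)$ runs preserves the expected opportunity cost guarantee. The main tool is a covering bound for truncated Green functions that does not depend on the size or shape of the network.

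## 1 INTRODUCTION

A selection procedure simulates $k$ systems and tries to choose the one with the largest mean. Its opportunity cost is the amount by which the mean of the chosen system falls short. Chick (2003) gave a two-stage procedure whose expected opportunity cost is at most $\Delta$ for every configuration of the means, and Chick and Wu (2005) developed the approach further. The 2003 procedure samples independently and adds up the losses from $k-1$ comparisons, so it takes on the order of $k^2\sum_i\sigma_i^2/\Delta^2$ runs. That paper asked for better bounds when $k>2$, for screening, and for an extension to common random numbers (CRN). Behind all three requests is the question of how many runs the guarantee really needs.

For independent sampling the order is understood. Median elimination removes the factor $\log k$ caused by multiple comparisons (Even-Dar, Mannor, and Mansour 2006) and matches the lower bound of Mannor and Tsitsiklis (2004). Zhou and Tian (2022) treat unequal variances.

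Less is known with CRN. The frequentist procedures of Clark and Yang (1986), Nelson and Matejcik (1995), and Kim and Nelson (2001) are driven by variances of differences, and Chick and Inoue (2001) give Bayesian procedures. None has a matching lower bound for general variances. Saad, Blanchard, and Verzelen (2023) prove gap-dependent bounds that are sharp, up to logarithms, for certain covariance structures. Di Castro, Gentile, and Mannor (2011) allow comparisons only along the edges of a graph. Their bounds are of order $k$ times the diameter, with additional logarithms.

This paper finds the minimax order for normal output and every table of bounds on the variances of differences. Let $H$ be the number of paired runs, ignoring rounding, needed to estimate each difference of means with variance at most one. We show that order $k+H/\Delta^2$ runs are necessary and sufficient. So making the *selection* accurate to within $\Delta$ costs only a constant factor more than making each *single comparison* that accurate.

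The difficult part is the upper bound. A fixed design and a union bound give order $k+H\log k/\Delta^2$. Discarding half of the systems, as median elimination does, need not reduce the cost under CRN, because the survivors may be almost as expensive to compare as the original set. Nor can the logarithm be removed from linear models in general. For a linear bandit on the sphere in dimension $r$, estimating each difference costs order $r$, whereas selection costs order $r^2$ (Wagenmaker et al. 2022; see Maiti, Xu, and Jamieson 2026 on the value of adaptivity in such models). We prove a geometric property of electrical networks that excludes this behavior, and build a procedure on it.

## 2 SELECTION WITH COMMON RANDOM NUMBERS

This section defines the problem, states the main result, and describes the procedure.

### 2.1 Setup and Main Result

Let $X_{i,j}$ be the output of system $i\in\{1,\ldots,k\}$ on seed $j$, where $k\ge2$. The vectors $(X_{1,j},\ldots,X_{k,j})$ are independent across seeds and normal, with unknown mean $\mu$ and positive definite covariance $\Sigma$. A *run* reveals one $X_{i,j}$.

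A procedure chooses its runs sequentially, possibly with randomization. It may run any number of systems on a seed and may return to old seeds. It stops after $N$ runs, where $N$ is almost surely finite, and selects a system $D$. If $[k]$ denotes a best system, the opportunity cost is
$$OC=\mu_{[k]}-\mu_D .$$

A *table* $d$ assigns $d_e\in(0,\infty]$ to each pair $e=\{i,i'\}$ of systems. We assume that the pairs with $d_e<\infty$ form a connected graph. Write $\sigma_e^2=\mathrm{Var}(X_{i,1}-X_{i',1})$, and let $\mathcal S(d)$ be the set of $\Sigma$ with $\sigma_e\le d_e$ for every pair.

A *network* assigns a conductance $c_e\ge0$ to each pair with $d_e<\infty$. Its edges are the pairs with $c_e>0$. Orient each pair, put $\nabla_ef=f(i)-f(i')$, and define the energy form and the Laplacian $L$ by
$$\mathcal E(f,g)=\sum_e c_e\,\nabla_ef\,\nabla_eg=f^{T}Lg,\qquad \mathcal E(f)=\mathcal E(f,f).$$
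The effective resistance between $i$ and $i'$ is $R(i,i')=\sup_f (f(i)-f(i'))^2/\mathcal E(f)$. All resistances are at most one exactly when
$$(\max f-\min f)^2\le\mathcal E(f)\quad\text{for all } f. \tag{1}$$
Define
$$H(d)=\min\Big\{\sum_e c_ed_e^2:\ c\text{ satisfies (1)}\Big\}.$$

If each pair $e$ is run on $c_ed_e^2$ seeds of its own, weighted least squares estimates $\mu_i-\mu_{i'}$ with variance at most $R(i,i')$. This gives the interpretation of $H$ in Section 1. Computing $H$ is a convex problem of the kind studied by Ghosh, Boyd, and Saberi (2008). There is also a random walk interpretation. If crossing $e$ takes time $d_e^2$, then $2H$ is the smallest maximal commute time of a reversible walk on the systems (Chandra et al. 1996).

Let $N_{OC}(d,\Delta)$ be the infimum of $\sup_{\mu,\,\Sigma\in\mathcal S(d)}E[N]$ over procedures with $E[OC]\le\Delta$ for all $\mu$ and all $\Sigma\in\mathcal S(d)$. Define $N_{GS}(d,\delta^*,\alpha)$ in the same way for the good selection guarantee $\Pr(OC\ge\delta^*)\le\alpha$. That guarantee implies the indifference-zone guarantee with $P^*=1-\alpha$.

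**Theorem 1** *There are universal constants $0<a<A<\infty$ such that, for every $k\ge2$, every table $d$, all $\Delta,\delta^*>0$ and all $\alpha\in(0,1/4]$,*
$$a\Big(k+\frac{H(d)}{\Delta^2}\Big)\le N_{OC}(d,\Delta)\le A\Big(k+\frac{H(d)}{\Delta^2}\Big),$$
$$a\Big(k+\frac{H(d)}{\delta^{*2}}\log\frac1\alpha\Big)\le N_{GS}(d,\delta^*,\alpha)\le A\Big(k+\frac{H(d)}{\delta^{*2}}\log\frac1\alpha\Big).$$
*The upper bounds hold for $N$ on every sample path. The lower bounds hold even if $\Sigma$ is revealed to the procedure.*

Section 3 proves the upper bounds and Section 5 proves the lower bounds.

### 2.2 The Procedure

We first make the network sparse, so that rounding is cheap. Batson, Spielman, and Srivastava (2012, Theorem 3.1) show the following. If vectors $v_e$ span a space of dimension at most $k$, there are weights $\omega_e\ge0$, at most $4k$ of them nonzero, with
$$\sum_e v_ev_e^T\preceq\sum_e\omega_ev_ev_e^T\preceq9\sum_ev_ev_e^T .$$
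Apply this to $v_e=\sqrt{c_e}\,(\mathbf 1_i-\mathbf 1_{i'},\,d_e)\in\mathbb R^{k+1}$, where $c$ is optimal and $\mathbf 1_i$ is the $i$th unit vector. The upper left block of $\sum_e v_ev_e^T$ is the Laplacian, and its last diagonal entry is the cost. Hence there is a network with
$$\text{property (1)},\qquad\text{at most }4k\text{ edges},\qquad \sum_ec_ed_e^2\le9H(d). \tag{2}$$

Fix such a network and a reference system $o$. The Green function $G_t$ of system $t$ solves $LG_t=\mathbf 1_t-\mathbf 1_o$ with $G_t(o)=0$. Thus
$$\mathcal E(G_t,f)=f(t)-f(o)\quad\text{for all } f. \tag{3}$$
The kernel $G(t,x)=G_t(x)=\mathcal E(G_t,G_x)$ is symmetric. By the maximum principle and (1), $0\le G(t,x)\le G(t,t)\le1$. For $s\ge0$, define the truncation
$$f_{t,s}=\min(G_t,s).$$

Given $\varepsilon>0$, put
$$n_e=\lceil c_ed_e^2/\varepsilon^2\rceil,\qquad w_x=\sum_{e\ni x}n_e,\qquad W=\sum_xw_x .$$
For $m=0,1,2,\ldots$, the *level $m$ observation* $Y_e^m$ of the edge $e=\{i,i'\}$ is the average of $X_{i,j}-X_{i',j}$ over $4^mn_e$ seeds used for nothing else. To *open* system $x$ at level $m$ is to obtain all missing $Y_e^m$ with $e\ni x$. This takes at most $2\cdot4^mw_x$ runs. The statistic
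$$I_m(f)=\sum_ec_e\,\nabla_ef\;Y_e^m$$
is unbiased for $\mathcal E(f,\mu)$.

A *slicing* for $t$ is a sequence $\mathbf s$ with $0=s_0\le s_1\le\cdots$ that eventually equals $G(t,t)$. By (3), each fixed slicing gives an unbiased estimate of $\mu_t-\mu_o$:
$$\hat\mu(t,\mathbf s)=\sum_{m\ge0}I_m\big(f_{t,s_{m+1}}-f_{t,s_m}\big).$$
This estimate uses coarse observations far from $t$ and finer ones near $t$.

Call $\mathbf s$ *available* if, for each $m$, every $x$ with $G(t,x)>s_m$ is open at level $m$. The $m$th slice $f_{t,s_{m+1}}-f_{t,s_m}$ vanishes at all other $x$, so an available estimate can be computed from the data in hand.

**Procedure $OC_{net}$**

1. Specify $d$ and $\varepsilon$. Find a network satisfying (2). Draw $\tau$ uniformly from $[0,W]$.
2. Open every system at level 0, and start a clock at time 0.
3. At all times, let $U_t$ be the minimum of $\hat\mu(t,\mathbf s)$ over the available slicings. The *leader* is the system with the largest $U_t$.
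4. The levels $m\ge1$ work simultaneously. While $t$ is the leader, level $m$ works on the system $x$ with the largest $G(t,x)$ among those not yet open at level $m$, if there is one. When level $m$ has worked on $x$ for a total time $8^mw_x$, open $x$ at level $m$.
5. At time $\tau$, stop and select the leader.

Ties are broken by index. The clock is only an accounting device, and runs take no clock time. Only finitely many openings occur, since $w_x\ge1$. The minimum in Step 3 exists because the slicing with $s_1=G(t,t)$ is always available and the available slicings form a compact set. Apart from the sample sizes, no step depends on $\varepsilon$.

Some ingredients are familiar. For a star network, following the largest running minimum resembles the greedy procedures of Li, Fan, and Hong (2023). Selecting at a random time is a standard device (Bubeck, Munos, and Stoltz 2011), and sharing effort among several options is standard in competitive analysis.

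## 3 ANALYSIS

This section proves the upper bounds. Many different leaders can call for refinement at the same system $x$. We show that all such calls are controlled by a single Gaussian supremum of bounded size.

### 3.1 A Covering Bound for Green Functions

Throughout this subsection the network is arbitrary, subject to (1). For a map $\Phi$ from the systems into a Euclidean space, write $\mathcal E(\Phi)=\sum_ec_e\|\nabla_e\Phi\|^2$.

**Lemma 2** *For $r>0$, the systems can be partitioned into at most $\max\{1,8\mathcal E(\Phi)/r^2\}$ classes such that $\|\Phi(t)-\Phi(t')\|\le2r$ within each class.*

**Proof:** Take a maximal set $t_1,\ldots,t_J$ whose images are at mutual distances greater than $r$. Assign each system to a $t_l$ whose image is within $r$ of its own.

Suppose that $J\ge2$, and put $b_l(t)=(r/2-\|\Phi(t)-\Phi(t_l)\|)_+$. Each $b_l$ takes the values $r/2$ and $0$, so $\mathcal E(b_l)\ge r^2/4$ by (1). The supports are disjoint. On any edge, therefore, at most two of the $\nabla_eb_l$ are nonzero, and each is at most $\|\nabla_e\Phi\|$ in absolute value. Summing gives $Jr^2/4\le2\mathcal E(\Phi)$. □

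**Lemma 3** *For all $t$ and all $s,s'\ge0$:*

*(a) $Lf_{t,s}=\nu_{t,s}-\mathbf 1_o$ for a probability vector $\nu_{t,s}$;*

*(b) $\mathcal E(f_{t,s}-f_{t,s'})\le|s-s'|$.*

**Proof:** A minimum of superharmonic functions is superharmonic, so $Lf_{t,s}\ge0$ away from $o$. Since $f_{t,s}\le G_t$ with equality at $o$, we also have $Lf_{t,s}(o)\ge LG_t(o)\ge-1$. The entries of $Lf_{t,s}$ sum to zero, which proves (a).

For (b), let $s>s'$. The difference $g=f_{t,s}-f_{t,s'}$ is a nondecreasing 1-Lipschitz function of $G_t$, so $(\nabla_eg)^2\le\nabla_eg\,\nabla_eG_t$. Hence $\mathcal E(g)\le\mathcal E(g,G_t)=g(t)\le s-s'$. □

On a tree, $G(t,x)\ge s$ and $G(t',x)\ge s$ imply $G(t,t')\ge s$, which in turn implies $f_{t,s}=f_{t',s}$. Both implications can fail when there are cycles. The next two lemmas show that each holds approximately after the systems are split into a bounded number of classes.

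**Lemma 4** *Fix $x$, $s>0$ and $0<\eta\le1$. The set $\{t:G(t,x)\ge s\}$ can be partitioned into at most $32/\eta^2$ classes such that $G(t,t')\ge s-\eta$ for all $t,t'$ in the same class.*

**Proof:** Put $g=f_{x,s}$ and $\nu=\nu_{x,s}$, so that $L(G_t-g)=\mathbf 1_t-\nu$. With $L^+$ the pseudoinverse of $L$, define for all $t,t'$
$$\Gamma(t,t')=(\mathbf 1_t-\nu)^TL^+(\mathbf 1_{t'}-\nu)=\mathcal E(G_t-g,\,G_{t'}-g).$$
If $G(t,x)\ge s$ and $G(t',x)\ge s$, then $g(t)=g(t')=s$. By (3) and Lemma 3(b),
$$\Gamma(t,t')=G(t,t')-2s+\mathcal E(g)\le G(t,t')-s. \tag{4}$$
By convexity, $\Gamma(y,y)\le\sum_z\nu(z)R(y,z)\le1$ for every $y$.

We split $\Gamma$ into a nearly nonnegative part and a part of small energy. Let $\lambda=2/\eta$ and $B=(L+\lambda\,\mathrm{diag}(\nu))^{-1}$. The matrix being inverted is positive definite with nonpositive off-diagonal entries, so all entries of $B$ are nonnegative. Also $B\nu=\mathbf 1/\lambda$, where $\mathbf 1$ is the vector of ones. Therefore
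$$(\mathbf 1_t-\nu)^TB(\mathbf 1_{t'}-\nu)=B(t,t')-1/\lambda .$$
For any vector $b$ whose entries sum to zero,
$$b^TL^+b=\sup_f\{2b^Tf-f^TLf\}\ge\sup_f\{2b^Tf-f^TB^{-1}f\}=b^TBb .$$
It follows that $K=\Gamma-B+\mathbf 1\mathbf 1^T/\lambda$ is positive semidefinite. Write $K(t,t')=\langle\Phi(t),\Phi(t')\rangle$.

Since $L\mathbf 1=0$, we have $\mathrm{tr}(L\Gamma)=\mathrm{tr}(LL^+)=k-1$. From the definition of $B$, $\mathrm{tr}(LB)=k-\lambda\sum_y\nu(y)B(y,y)$. Using $K(y,y)\ge0$,
$$\mathcal E(\Phi)=\mathrm{tr}(LK)=\lambda\sum_y\nu(y)\big(B(y,y)-1/\lambda\big)\le\lambda\sum_y\nu(y)\Gamma(y,y)\le\lambda .$$
Lemma 2 with $r^2=\eta/2$ gives at most $32/\eta^2$ classes. Within a class,
$$K(t,t')\ge-\tfrac14\|\Phi(t)-\Phi(t')\|^2\ge-\eta/2 .$$
Hence $\Gamma(t,t')\ge K(t,t')-1/\lambda\ge-\eta$, and (4) completes the proof. □

**Lemma 5** *Let $\theta>0$ and $0<\eta\le1$. Suppose that $G(t,t')\ge\theta$ for all $t,t'$ in a nonempty set $Q$. Then $Q$ can be partitioned into at most $8/\eta^2$ classes such that $\mathcal E(f_{t,\theta}-f_{t',\theta})\le4\eta$ within each class.*

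**Proof:** Note that $o\notin Q$. Abbreviate $f_t=f_{t,\theta}$ and $\nu_t=\nu_{t,\theta}$. Let $h$ equal 1 on $Q$, equal 0 at $o$, and be harmonic elsewhere. Then $0\le h\le1$, so $\beta_q=\theta\,Lh(q)\ge0$ for $q\in Q$.

For $t\in Q$, the function $f_t-\theta h$ vanishes on $Q\cup\{o\}$. So if $u(o)=0$ and $u$ is harmonic off $Q\cup\{o\}$, then
$$\nu_t^Tu=\mathcal E(u,f_t)=\mathcal E(u,\theta h)=\sum_{q\in Q}\beta_qu(q). \tag{5}$$
The right side does not depend on $t$. Taking $u=h$ shows that $\sum_q\beta_q\le1$.

For $t,t'\in Q$, the function $\psi=|G_t-G_{t'}|$ vanishes at $o$ and is subharmonic off $Q\cup\{o\}$. By the maximum principle, it is at most the harmonic extension of its values on $Q\cup\{o\}$. Apply (5) to that extension to get
$$\mathcal E(f_t-f_{t'})=(\nu_t-\nu_{t'})^T(f_t-f_{t'})\le(\nu_t+\nu_{t'})^T\psi\le2\sum_{q\in Q}\beta_q\psi(q).$$

For every system $t$, define $\Psi(t)=(\sqrt{\beta_q}\,G_q(t))_{q\in Q}$. By the symmetry of $G$ and the Cauchy–Schwarz inequality,
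$$\mathcal E(f_t-f_{t'})\le2\|\Psi(t)-\Psi(t')\|\quad\text{for } t,t'\in Q.$$
Moreover $\mathcal E(\Psi)=\sum_q\beta_qG(q,q)\le1$. Now apply Lemma 2 with $r=\eta$. □

For a system $x$, collect the truncations of all Green functions at or below their values at $x$:
$$\mathcal F_x=\{f_{t,s}:\ 1\le t\le k,\ 0\le s\le G(t,x)\}.$$

**Theorem 6** *For every network satisfying (1), every $x$ and every $0<\eta\le1$, the set $\mathcal F_x$ is covered by at most $257\eta^{-5}$ balls of radius $4\sqrt\eta$ in the norm $\mathcal E(\cdot)^{1/2}$.*

*Consequently there is a universal constant $C_0$ with the following property. If $Z(f)$ is a centered Gaussian process, linear in $f$, with $\mathrm{Var}\,Z(f)\le\mathcal E(f)$, then for all $u\ge0$*
$$\Pr\Big(\sup_{f\in\mathcal F_x}|Z(f)|\ge C_0+u\Big)\le e^{-u^2/2}. \tag{6}$$

**Proof:** For each integer $l$ with $2\le l\le1/\eta$, partition $\{t:G(t,x)\ge l\eta\}$ by Lemma 4. Refine each class by Lemma 5 with $\theta=(l-1)\eta$. Choose one $t'$ from each resulting class and take $f_{t',(l-1)\eta}$ as a center. Together with the zero function, this gives at most $256\eta^{-5}+1$ centers.

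Let $f_{t,s}\in\mathcal F_x$ and put $l=\lfloor s/\eta\rfloor$. If $l<2$, then $f_{t,s}$ is within $\sqrt{2\eta}$ of zero by Lemma 3(b). Otherwise it is within $\sqrt{2\eta}$ of $f_{t,(l-1)\eta}$, which is within $2\sqrt\eta$ of a center. This proves the covering bound.

The set $\mathcal F_x\cup(-\mathcal F_x)$ contains zero and lies in the unit ball. Dudley's inequality bounds the expected supremum of $Z$ over this set by a universal multiple of $\int_0^1\sqrt{\log(514(4/r)^{10})}\,dr$, which is finite. Call the bound $C_0$. Gaussian concentration for the supremum of a process with variances at most one then gives (6). For both results see Boucheron, Lugosi, and Massart (2013, Corollary 13.2 and Theorem 5.8). □

By comparison, the supremum of $Z$ over all *untruncated* Green functions can be of order $\sqrt{\log k}$. When $\mathrm{Var}\,Z(f)=\mathcal E(f)$, it is the maximum of the Gaussian free field, which governs the cover time of the network (Ding, Lee, and Peres 2012).

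### 3.2 Opportunity Cost Bounds

**Theorem 7** *Procedure $OC_{net}$ uses at most $24k+54H(d)/\varepsilon^2$ runs. For every $\mu$, every $\Sigma\in\mathcal S(d)$ and every $y\ge0$,*
$$\Pr\big(OC>8\varepsilon(C_0+6+y)\big)\le e^{-y^2/2}.$$
*In particular, $E[OC]\le8(C_0+8)\varepsilon$.*

**Proof:** *Number of runs.* Level 0 takes $2\sum_en_e=W$ runs. The systems opened at a level $m\ge1$ satisfy $\sum8^mw_x\le W$, so that level takes at most $2^{1-m}W$ runs. Hence $N\le3W$. By (2), $W\le8k+18H(d)/\varepsilon^2$.

*Noise.* We may suppose that all the $Y_e^m$ are generated in advance, independently, and that the clock runs until time $W$. We have $\mathrm{Var}\,Y_e^m\le4^{-m}\varepsilon^2/c_e$. So each process
$$Z_m(f)=2^m\varepsilon^{-1}\big(I_m(f)-\mathcal E(f,\mu)\big)$$
satisfies the hypothesis of Theorem 6. For every slicing,
$$\hat\mu(t,\mathbf s)=\mu_t-\mu_o+\varepsilon\sum_{m\ge0}2^{-m}\big[Z_m(f_{t,s_{m+1}})-Z_m(f_{t,s_m})\big]. \tag{7}$$
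Put
$$u_m=C_0+y+3(m+1),\qquad b=2\sum_{m\ge0}2^{-m}u_m=4(C_0+6+y).$$
Call $x$ *noisy at level $m$* if $\sup_{f\in\mathcal F_x}|Z_m(f)|\ge u_m$. By (6), and because $e^{9/2}>32$,
$$\Pr(x\text{ is noisy at level }m)\le e^{-y^2/2}\,32^{-(m+1)}. \tag{8}$$

*The best system keeps a high index.* Every truncation used by a slicing for $t$ belongs to $\mathcal F_t$. By (8), with probability at least $1-e^{-y^2/2}/31$, system $[k]$ is noisy at no level. On that event, (7) gives
$$U_{[k]}\ge\mu_{[k]}-\mu_o-\varepsilon b\quad\text{at all times.} \tag{9}$$

*Every system has a good slicing.* The construction is a stopping argument of Calderón–Zygmund type, also suggested by first-passage explorations of the free field (Lupu and Werner 2018). It is used only in the analysis.

Fix $t$ and set $s_0^t=0$. Given $s_m^t$, let $s_{m+1}^t$ be the smallest $s\in[s_m^t,G(t,t)]$ with
$$Z_m(f_{t,s})-Z_m(f_{t,s_m^t})=2u_m,$$
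or $G(t,t)$ if there is no such $s$. By (8), $t$ is almost surely not noisy at some level, and the sequence then reaches $G(t,t)$. So $\mathbf s^t$ is a slicing. By continuity in $s$, the $m$th bracket in (7) is at most $2u_m$. Hence
$$\hat\mu(t,\mathbf s^t)\le\mu_t-\mu_o+\varepsilon b\quad\text{for every }t. \tag{10}$$

These slicings need refinement only at noisy systems. For $m\ge1$ and all $t,x$,
$$G(t,x)>s_m^t\quad\Longrightarrow\quad x\text{ is noisy at level }m-1. \tag{11}$$
Indeed, the hypothesis gives $s_m^t<G(t,t)$. The values of $Z_{m-1}$ at $f_{t,s_m^t}$ and $f_{t,s_{m-1}^t}$ therefore differ by $2u_{m-1}$, and both functions belong to $\mathcal F_x$.

*The leader's good slicing is usually available.* Call a clock time *bad* if $\mathbf s^t$ is unavailable for the current leader $t$. At a bad time, there is a level $m\ge1$ at which some $x$ with $G(t,x)>s_m^t$ is not open. By Step 4, level $m$ is then working on a system $x'$ with $G(t,x')\ge G(t,x)>s_m^t$. By (11), $x'$ is noisy at level $m-1$.

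Level $m$ works on $x'$ for a total time of at most $8^mw_{x'}$, whoever the leaders are. The total bad time is thus at most
$$\sum_{m\ge1}\ \sum_{x\text{ noisy at level }m-1}8^mw_x .$$
By (8), its expectation is at most $We^{-y^2/2}\sum_{m\ge1}4^{-m}=We^{-y^2/2}/3$. Since $\tau$ is uniform and independent of the output, it is bad with probability at most $e^{-y^2/2}/3$.

*Conclusion.* If $\tau$ is not bad and (9) holds, then (10) gives, at time $\tau$,
$$\mu_D-\mu_o+\varepsilon b\ge U_D\ge U_{[k]}\ge\mu_{[k]}-\mu_o-\varepsilon b .$$
So $OC\le2\varepsilon b$ outside an event of probability at most $(1/3+1/31)e^{-y^2/2}$. The procedure does not depend on $y$, so the tail bound can be integrated. Since $\int_0^\infty e^{-y^2/2}dy<2$, the bound on $E[OC]$ follows. □

The upper bounds in Theorem 1 follow by taking, respectively,
$$\varepsilon=\frac{\Delta}{8(C_0+8)}\qquad\text{and}\qquad\varepsilon=\frac{\delta^*}{9\big(C_0+6+\sqrt{2\log(1/\alpha)}\big)}.$$

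### 3.3 Unknown Variances

A first stage can supply the table. Run every system on $n_0=1+\lceil2\log k\rceil$ common seeds, and let $\hat d_e^{\,2}$ be the sample variance of the differences for pair $e$. Then apply Procedure $OC_{net}$ on new seeds, with table $\hat d$ and $\varepsilon=\Delta/(72(C_0+8))$. Let $\sigma=(\sigma_e)$ be the table of true standard deviations of differences.

**Corollary 8** *There is a universal constant $A'$ such that, for every $\mu$ and every positive definite $\Sigma$, this procedure satisfies*
$$E[OC]\le\Delta\qquad\text{and}\qquad E[N]\le A'\big(k\log k+H(\sigma)/\Delta^2\big).$$

**Proof:** Let $\ell=\max_e\sigma_e/\hat d_e$, and condition on the first stage. Then $\Sigma\in\mathcal S(\ell\hat d)$. Replacing $(\hat d,\varepsilon)$ by $(\ell\hat d,\ell\varepsilon)$ changes neither (2) nor the sample sizes. So Theorem 7 gives $E[OC]\le\Delta\,E[\ell]/9$.

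Put $\kappa=n_0-1\ge2$. For $v\ge e^{3/2}$, the Chernoff bound $\Pr(\chi^2_\kappa\le\kappa z)\le(ez)^{\kappa/2}$ gives
$$\Pr(\ell>v)\le k^2(\sqrt e/v)^\kappa\le(e^{3/2}/v)^\kappa\le(e^{3/2}/v)^2 .$$
Hence $E[\ell]\le2e^{3/2}<9$.

If $c$ is optimal for $\sigma$, then $E[H(\hat d)]\le E[\sum_ec_e\hat d_e^{\,2}]=H(\sigma)$. Therefore $E[N]\le kn_0+24k+54H(\sigma)/\varepsilon^2$. □

## 4 TABLE OF VALUES FOR $H$

This section evaluates $H$ for some familiar variance structures. Any network satisfying (1) gives an upper bound. For a lower bound, let $\varphi$ be a random function with $\max\varphi-\min\varphi\ge1$. Taking expectations in (1) shows that
$$E[(\nabla_e\varphi)^2]\le d_e^2/h\ \text{ for all }e\quad\Longrightarrow\quad H(d)\ge h. \tag{12}$$

In the grid examples of Table 1, the systems are the $k=n^p$ points of $\{1,\ldots,n\}^p$, and $d_{\{i,i'\}}=\|i-i'\|_1/n$. This describes a discretized design space in which CRN makes the simulation noise Lipschitz in mean square.

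Table 1: Order of $H$ (Constants for Grids Depend on $p$)

| Variance structure | Order of $H$ |
|---|---|
| Independent sampling, $d_{\{i,i'\}}^2=\sigma_i^2+\sigma_{i'}^2$ | $\sum_i\sigma_i^2$ |
| Grid, $p=1$ | $1$ |
| Grid, $p=2$ | $\log k$ |
| Grid, $p\ge3$ | $k^{1-2/p}$ |

For the first row, a star centered at the least variable system, with all conductances 2, gives $H\le4\sum_i\sigma_i^2$. Taking $\varphi=\mathbf 1_i$ with probability proportional to $\sigma_i^2$ gives $H\ge\sum_i\sigma_i^2$. These functions $\varphi$ are slippage configurations.

For the grids, give equal conductance to all neighboring pairs. With unit conductances, the largest resistance is of order $n$, $\log n$ and $1$ in the three cases (see Levin and Peres 2017). Multiplying by $\sum_ed_e^2\le pn^{p-2}$, where the sum is over neighbors, gives the upper bounds.

For the lower bounds, Minkowski's inequality along lattice paths shows that it suffices to check (12) for neighbors. Let $z$ be a uniformly chosen grid point.

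- For $p=1$, take $\varphi$ linear.
- For $p=2$, take $\varphi(i)=\log(1+\|i-z\|_\infty)/\log(1+\lfloor n/2\rfloor)$. Then $E[(\nabla_e\varphi)^2]=O(1/(n^2\log n))$.
- For $p\ge3$, take $\varphi=\mathbf 1_z$. Then $E[(\nabla_e\varphi)^2]=2/k$.

In all three cases $k\max_ed_e^2$ is of order $k$. So a procedure that runs every system on enough common seeds for the noisiest pair pays a polynomial factor more than necessary when $\Delta$ is small.

Finally, suppose that $d_e=1$ on the edges of a connected graph and $d_e=\infty$ elsewhere. A breadth-first tree gives $H\le2k\cdot\mathrm{diam}$, where $\mathrm{diam}$ is the diameter of the graph. For normal output, Theorem 1 therefore removes the logarithms of $k$ from bounds of the type obtained by Di Castro, Gentile, and Mannor (2011). It also replaces $k\cdot\mathrm{diam}$ by the correct quantity for every graph.

## 5 CAN ANY PROCEDURE DO BETTER?

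Procedure $OC_{net}$ is *paired*: it runs two systems on each seed and uses only their difference. This section shows that unrestricted procedures gain at most a constant factor in the worst case over $\mathcal S(d)$. The proof combines convex duality with a standard change of measure (Kaufmann, Cappé, and Garivier 2016).

**Theorem 9** *For every table $d$ there is a $\Sigma\in\mathcal S(d)$ with the following property. Let $\delta^*>0$ and $0<\alpha\le1/4$. If a procedure has $\Pr(OC\ge\delta^*)\le\alpha$ for all $\mu$ at this $\Sigma$, then at $\mu=0$*
$$E[N]\ge\max\Big\{\frac k4,\ \frac{H(d)}{40\,\delta^{*2}}\log\frac1\alpha\Big\}.$$
*For paired procedures, the same bound holds at every $\Sigma$, with $H(\sigma)$ in place of $H(d)$.*

**Proof:** Write $H=H(d)$, and let $\varphi$ range over the compact set of functions with minimum 0 and maximum 1. By homogeneity,
$$\frac1H=\max_q\min_\varphi\sum_eq_e\frac{(\nabla_e\varphi)^2}{d_e^2},$$
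where $q$ ranges over probability vectors on the pairs with $d_e<\infty$. By the minimax theorem, there is a random $\varphi$, taking finitely many values, with $E[(\nabla_e\varphi)^2]\le d_e^2/H$ for all $e$. Put
$$\Sigma=\tfrac12H\,E[\varphi\varphi^T]+\tfrac14\big(\min_ed_e^2\big)\,\mathrm{Id}.$$
Then $\Sigma\in\mathcal S(d)$. For every set $S$ of systems, $E[\varphi_S\varphi_S^T]\preceq(2/H)\Sigma_{SS}$, and so
$$E[\varphi_S^T\Sigma_{SS}^{-1}\varphi_S]\le2|S|/H. \tag{13}$$

Let $P_\mu$ be the law of the procedure's history, and assume that $E_0[N]<\infty$. Suppose that system $i$ is run on a seed where the set $S$ has already been run. The conditional Kullback–Leibler divergence of this observation is
$$\tfrac12\big(\mu_{S'}^T\Sigma_{S'S'}^{-1}\mu_{S'}-\mu_S^T\Sigma_{SS}^{-1}\mu_S\big),\qquad S'=S\cup\{i\}.$$
These terms telescope within each seed. If $S_j$ is the final set run on seed $j$, the chain rule gives
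$$KL(P_0\|P_\mu)=\tfrac12E_0\Big[\sum_j\mu_{S_j}^T\Sigma_{S_jS_j}^{-1}\mu_{S_j}\Big].$$
Averaging over $\varphi$ and using (13), we find one value of $\varphi$ for which both signs satisfy
$$KL(P_0\|P_{\pm2\delta^*\varphi})\le4\delta^{*2}E_0[N]/H. \tag{14}$$

One of the events $\{\varphi(D)\le1/2\}$ and $\{\varphi(D)\ge1/2\}$ has $P_0$-probability at least $1/2$. The first implies $OC\ge\delta^*$ when $\mu=2\delta^*\varphi$, and the second does so when $\mu=-2\delta^*\varphi$. Under the corresponding mean, that event has probability at most $\alpha$. By the data processing inequality, the divergence in (14) is at least
$$\tfrac12\log\frac1{4\alpha(1-\alpha)}\ge\tfrac1{10}\log\frac1\alpha .$$
The last step uses $4\alpha^{4/5}(1-\alpha)\le1$ for $\alpha\le1/4$. This proves the second term of the bound.

For the first term, consider the event that system $i$ is neither run nor selected. It has the same probability under $\mu=0$ as under $\mu=\delta^*\mathbf 1_i$, so that probability is at most $1/4$. Hence $E_0[N]\ge k-1-k/4\ge k/4$.

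For a paired procedure and an arbitrary $\Sigma$, choose the random $\varphi$ for the table $\sigma$. An observation of pair $e$ takes two runs and contributes $(\nabla_e\mu)^2/(2\sigma_e^2)$ to the divergence. Averaging again gives (14), now with $H=H(\sigma)$. The rest of the proof is unchanged. □

By Markov's inequality, $E[OC]\le\Delta$ implies $\Pr(OC\ge4\Delta)\le1/4$. Theorem 9 therefore gives both lower bounds, and the proof of Theorem 1 is complete.

## 6 CONCLUSIONS

For normal output and any table of bounds on the variances of differences, the minimax cost of an expected opportunity cost guarantee is of order $k+H/\Delta^2$. The same procedure is order-optimal for good selection at every error level up to $1/4$. The factor $\log k$ for multiple comparisons can be avoided for every such table, because the truncated Green functions that reach a given system form a class of bounded complexity.

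Several questions remain. The constants obtained from Dudley's inequality are large, so practical use would need a sharper calibration. The lower bound for unrestricted procedures is a worst case over $\mathcal S(d)$. At a particular $\Sigma$, a procedure that regresses one system on several others may do better. We have not determined whether the $k\log k$ term for unknown variances can be reduced to $k$. Finally, the budget is set for the worst configuration of the means, and a version that stops early when the means are well separated would be useful.
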